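# VARAIYA'S MULTIPLIER THEOREM BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Kuhn and Tucker [1] obtained multipliers, under a constraint qualification, for the finite-dimensional problem

$$\text{Maximize } \{f(x)\mid g(x)\ge 0,\ x\ge 0\}. \tag{1.1}$$

Varaiya [2] extended their result to

$$\text{Maximize } \{f(x)\mid g(x)\in A_Y,\ x\in A\}. \tag{1.2}$$

Here $X$ and $Y$ are real Banach spaces, the maps $f:X\to\mathbb R$ and $g:X\to Y$ are Fréchet differentiable, $A_Y\subseteq Y$ is convex, and nothing is assumed of $A\subseteq X$. His main theorem uses the weak constraint qualification of Arrow, Hurwicz and Uzawa [3] and a sum rule for polars. It gives the Kuhn–Tucker condition up to a weak\* closure,¹ and gives a true multiplier when the cone concerned is closed. This note gives a simpler proof under the same hypotheses.

The difficulty lies in a generalized Farkas lemma, for which see [4, 5]. Let $G:X\to Y$ be bounded and linear, and let $K\subseteq Y$ be a closed convex cone. The lemma says that any $p\in X^*$ which is nonpositive on $G^{-1}(K)$ is a weak\* limit of functionals $y^*G$ with $y^*\le0$ on $K$.

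The simplest earlier proof known to us argues by contradiction and separates twice. The first separation is in $X^*$ with its weak\* topology, and requires that the dual of this space be identified with $X$. The second is in $Y$. This is the argument of [2]. A compact modern form is Theorem 2.4 of [6] combined with Corollary 2.8 there, and a proof by the bipolar theorem contains the same two steps. Among recent treatments, [7] also obtains its weak\* closure formula by separating in the dual, while [8] constructs approximations in Hilbert space by Fenchel–Rockafellar duality.

Our proof is direct and separates once, in the normed space $Y$. For each weak\* neighborhood of $p\ne0$ we write down a polytope whose image under $G$ misses $K$. Any functional strictly separating the two is, after scaling, the required approximate multiplier. Thus the separation in $X^*$ and the description of its dual both disappear. Of the weak\* topology we need only the definition. We also dispense with the sequential description of local cones and the comparison of cones based on it [2, Lemmas 2.1 and 3.2].

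Sec. II treats local cones, and Sec. III contains the construction. In Sec. IV we deduce the main theorem and then discuss the meaning of closure in it.

## II. PRELIMINARY RESULTS

The definitions in this section and the next are those of [2]. Let $S$ be a subset of a real Banach space and let $\underline x\in S$.

**Def. 2.1** Write $C(S,\underline x)$ for the smallest closed cone² containing $S-\underline x$. The *local cone* is

$$LC(S,\underline x)=\bigcap_N C(S\cap N,\underline x),$$

where $N$ runs over the neighborhoods of $\underline x$.

**Def. 2.2** The *local polar* $LP(S,\underline x)$ consists of the continuous linear functionals that are nonpositive on $LC(S,\underline x)$.

**Remark 2.1** If $S$ is convex, then $LC(S,\underline x)$ is a closed convex cone containing $S-\underline x$. Indeed, $S\cap N$ contains an initial piece of every segment from $\underline x$ to a point of $S$. So each $C(S\cap N,\underline x)$ is the closure of the convex cone $\bigcup_{\lambda\ge0}\lambda(S-\underline x)$.

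**Theorem 2.1** If $\underline x$ maximizes a Fréchet differentiable function $h$ over $S$, then $h'(\underline x)\in LP(S,\underline x)$.

**Proof** Given $\epsilon>0$, there is a neighborhood $N$ of $\underline x$ such that for $x\in S\cap N$,

$$\langle h'(\underline x),x-\underline x\rangle\le h(x)-h(\underline x)+\epsilon\|x-\underline x\|\le\epsilon\|x-\underline x\|.$$

The closed cone $\{z\mid\langle h'(\underline x),z\rangle\le\epsilon\|z\|\}$ therefore contains $(S\cap N)-\underline x$, and hence contains $LC(S,\underline x)$. Let $\epsilon\to0$. Q.E.D.

The proof of the main theorem quotes only the following textbook result.³

**Separation theorem** [9, V.2.10] If a nonempty closed convex cone $K$ and a nonempty compact convex set $Q$ in $Y$ are disjoint, then some $y^*\in Y^*$ is nonpositive on $K$ and positive on $Q$.

## III. CONSTRAINT QUALIFICATION

Let $g$ and $A_Y$ be as in (1.2). Put $A_X=g^{-1}(A_Y)$, fix $\underline x\in A_X$, and abbreviate

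$$G=g'(\underline x),\qquad K=LC(A_Y,g(\underline x)),\qquad M=\{y^*G\mid y^*\in LP(A_Y,g(\underline x))\}.$$

By Remark 2.1, $K$ is a closed convex cone. Let $\overline M$ be the weak\* closure of $M$ in $X^*$.

**Def. 3.1** An *attainable direction* at $\underline x$ is a limit $\lim_{\theta\downarrow0}(x(\theta)-\underline x)/\theta$, where $x(\theta)$, $0\le\theta\le1$, is an arc in $A_X$ starting at $\underline x$.

**Def. 3.2** The *weak constraint qualification* W holds at $\underline x$ if every $z$ with $Gz\in K$ belongs to the closed convex cone generated by the attainable directions at $\underline x$.⁴

**Theorem 3.1** If $A_Y$ is convex and W holds at $\underline x$, then $LP(A_X,\underline x)\subseteq\overline M$.

**Proof** Let $p\in LP(A_X,\underline x)$. For each neighborhood $N$ of $\underline x$, the quotients in Def. 3.1 lie in $C(A_X\cap N,\underline x)$ once $\theta$ is small. So attainable directions lie in $LC(A_X,\underline x)$, and hence in the closed convex cone $\{p\le0\}$. By W,

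$$Gz\in K\ \Longrightarrow\ \langle p,z\rangle\le0. \tag{3.1}$$

Since $0\in M$, we may assume $p\ne0$ and choose $u$ with $\langle p,u\rangle=1$. Given $z_1,\dots,z_n\in X$, $n\ge1$, and $\epsilon>0$, let $P$ be the convex hull of the points

$$u\pm\frac{z_i-\langle p,z_i\rangle u}{\epsilon},\qquad i=1,\dots,n. \tag{3.2}$$

We have $p=1$ on $P$, so by (3.1) the compact convex set $G(P)$ misses $K$. Take $y^*$ nonpositive on $K$ and positive on $G(P)$. Since $u\in P$, we may scale $y^*$ so that $\langle y^*G,u\rangle=1$. Then $y^*G\in M$, and its positivity at the points (3.2) says precisely that

$$|\langle y^*G,z_i\rangle-\langle p,z_i\rangle|<\epsilon,\qquad i=1,\dots,n.$$

Thus every weak\* neighborhood of $p$ meets $M$. Q.E.D.

**Remark 3.1** The last step uses a familiar idea: a functional that is small on the kernel of $p$ is near a multiple of $p$. In norm form this is the lemma of Phelps used in [10].

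**Remark 3.2** Theorem 3.1 of [2] asserts equality. We shall not need the opposite inclusion, but it follows by a standard device (compare [11, Theorem 6.14]). If $y^*\le0$ on $K$, then $\underline x$ maximizes $y^*\circ g$ over $A_X$, because $A_Y-g(\underline x)\subseteq K$. By Theorem 2.1, $y^*G$ lies in the weak\* closed set $LP(A_X,\underline x)$. Hence $LP(A_X,\underline x)=\overline M$.

## IV. MAIN RESULTS

**Theorem 4.1** (Varaiya [2, Theorem 4.1]) Let $\underline x$ solve (1.2), where $A_Y$ is convex and W holds at $\underline x$.

(a) We have $f'(\underline x)\in LP(A\cap A_X,\underline x)$.

(b) Suppose also that

$$LP(A\cap A_X,\underline x)=LP(A,\underline x)+LP(A_X,\underline x). \tag{4.1}$$

Then $f'(\underline x)+\underline x^*\in LP(A,\underline x)$ for some $\underline x^*\in-\overline M$.

(c) Suppose further that $M$ is closed, that is, $M=\overline M$. Then for some $\underline y^*\in-LP(A_Y,g(\underline x))$,

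$$f'(\underline x)+\underline y^*g'(\underline x)\in LP(A,\underline x).$$

**Proof** (a) Apply Theorem 2.1 with $S=A\cap A_X$.

(b) By (a) and (4.1), $f'(\underline x)-p\in LP(A,\underline x)$ for some $p\in LP(A_X,\underline x)$. Theorem 3.1 gives $p\in\overline M$. Take $\underline x^*=-p$.

(c) Now $p=y^*G$ with $y^*\in LP(A_Y,g(\underline x))$. Take $\underline y^*=-y^*$. Q.E.D.

This completes the proof of the main theorem. What follows concerns its statement and was not used above.

**Remark 4.1** Some separation principle is unavoidable, because Theorem 4.1 itself separates a point $y$ from a nonempty closed convex cone $K$ not containing it. Take $X=A=\mathbb R$, $A_Y=K$, $g(t)=ty$ and $f(t)=t$. Then $\underline x=0$ is optimal, W holds by means of straight arcs, and (4.1) holds since $LP(A,0)=\{0\}$. Part (b) gives $1\in\overline M$. So some $y^*$ is nonpositive on $K$ and positive at $y$.

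If $X$ is reflexive, the norm closure and the weak\* closure of the convex set $M$ agree [9, V.3.13]. In general the norm closure cannot be used in (b).

**Example 4.1** Let $X=A=\ell^1$, $Y=\ell^2$ and $A_Y=\{0\}$. Let $g$ be the inclusion and $f(x)=\sum x_i$. The only feasible point is $0$. W holds since $G^{-1}(K)=\{0\}$, and (4.1) holds since $LP(A,0)=\{0\}$. The conclusion of (b) forces $-\underline x^*=(1,1,\dots)$. But $M=\ell^2$, whose norm closure in $\ell^\infty$ is $c_0$.

In (c), on the other hand, the word "closed" may be read in either topology. This goes beyond what the argument of [2] establishes. When $K$ is a subspace it is contained in Banach's closed range theorem. We include a proof for cones, without claiming priority.

**Theorem 4.2** If $M$ is norm closed, then it is weak\* closed.

**Proof** We use three classical facts.

- Closed balls of a dual space are weak\* compact (Alaoglu [9, V.4.2]).
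- A convex subset of $X^*$ is weak\* closed if its intersection with every closed ball about $0$ is weak\* closed (Krein–Šmulian [9, V.5.7]).
- A nonempty $G_\delta$ subset of a complete metric space is not a countable union of relatively nowhere dense sets (Baire).

By the first fact, $M$ is the union of the weak\* compact sets $\{y^*G\mid y^*\le0\text{ on }K,\ \|y^*\|\le n\}$. Suppose $M$ is not weak\* closed. By the second fact, there are a closed ball $B$ and a point $p\notin M\cap B$ in the weak\* closure of $M\cap B$. The set $S=(M\cap B)-p$ is bounded, convex and norm closed, and is a countable union of weak\* compact sets $S_n$. It omits $0$ but meets every weak\* neighborhood of $0$.

Give the norm topology to

$$F=\{s\in S\mid ts\notin S\text{ for all }0\le t<1\}.$$

For $s\in S$, let $\tau(s)$ be the least $t\in[0,1]$ with $ts\in S$. Then $\tau(s)s\in F$, so $F$ is nonempty. For each $k\ge1$ the set $\{s\in S\mid ts\in S\text{ for some }t\in[0,1-1/k]\}$ is norm closed, so $F$ is a $G_\delta$ in $S$. We shall contradict the third fact by showing that each relatively closed set $F\cap S_n$ has dense complement in $F$.

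Fix $n$, $s\in F$ and $0<\epsilon<1$. The segment $I=\{ts\mid0\le t\le1-\epsilon\}$ misses $S_n$. Hence some convex weak\* neighborhood $V$ of $0$ misses the weak\* compact set $S_n-I$. Choose $v\in S\cap V$ and put $s_\epsilon=(1-\epsilon)s+\epsilon v\in S$. The point $\tau(s_\epsilon)s_\epsilon$ of $F$ lies in $I+V$, and therefore outside $S_n$.

Now let $\epsilon\to0$. Since $S$ is bounded, $s_\epsilon\to s$ in norm. Every cluster value $t$ of $\tau(s_\epsilon)$ thus satisfies $ts\in S$, and so equals $1$. Hence $\tau(s_\epsilon)s_\epsilon\to s$, as required. Q.E.D.

## FOOTNOTES

1. The topology on $X^*$ is not named in [2]. The proof there separates a point from a closed cone in $X^*$ by an element of $X$, which calls for the weak\* topology. Example 4.1 shows that part (b) of the theorem is false for the norm closure. Theorem 4.2 shows that the choice makes no difference in part (c).

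2. A cone is a set stable under multiplication by nonnegative scalars. It need not be convex.

3. The usual statement gives $\sup_K y^*<\min_Q y^*$. A finite supremum of a linear functional over a nonempty cone is $0$, which yields the form used here.

4. In [2], W is imposed at every point of $A_X$. It is used here only at $\underline x$.
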